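# The Minimax Frontier of Counterfactually Fair Post-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study counterfactually fair regression in the resampled-noise model of Generali Lince, Gaucher, Vie and Loiseau, who reach unfairness $\tilde O(n^{-1/3})$ from $n$ unlabeled samples. Under the same assumptions, we show that smoothing the barycentric quantile function gives polynomially faster rates. A window of width $\tau$ yields unfairness $O(n^{-2/3}/\tau)$ and excess risk $O(\tau+n^{-1/3})$, and this trade-off is optimal. We then consider an unfairness budget $B$. For every $B$ below a constant, the minimax regret against the best predictor meeting the budget has order $\min\{1,\ n^{-2/3}B^{-1}+n^{-1/3}B^{-1/4}\}$. In particular, an unfair Bayes predictor can be repaired to unfairness $O(n^{-4/9})$ with no excess risk over the optimal fair predictor, and this exponent is sharp. Finally, we extend the results to multivariate latent variables and any Hölder smoothness.

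## 1 Introduction

Counterfactual fairness (CF) [7] asks that an intervention on the sensitive attribute leave the law of a prediction unchanged. In an admissions setting, students of equal latent ability should have the same score distribution in every group. Post-processing enforces this by recalibrating an existing predictor on $n$ unlabeled examples.

Generali Lince, Gaucher, Vie and Loiseau [4] analyze a post-processor that bins the latent variable and transports each group to the Wasserstein barycenter within each bin. Their Theorems 1 and 2 state that, with high probability, its unfairness $\mathcal U$ and risk $\mathcal R$ satisfy
$$
\mathcal U(\widehat f)\lesssim\Big(\frac{\log n}{n}\Big)^{1/3},\qquad
\mathcal R(\widehat f)\le(1+\lambda)\mathcal R(f_0^{bb})+C\Big(1+\frac1\lambda\Big)\Big(\frac{\log n}{n}\Big)^{1/3} \tag{1}
$$
for all $\lambda>0$, where $f_0^{bb}$ is the oracle post-processor. They also show that $n^{-1/3}$ is the minimax squared error for estimating this oracle.

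We show that $n^{-1/3}$ is not the limit for fairness. The slow rate comes from gaps in the score distribution, across which a small error in rank moves a few predictions a long way. Filling the gaps with a little mass turns these large errors into many small ones.

**Contributions.**

- **Faster unfairness decay.** One family of post-processors attains unfairness $O(n^{-2/3}/\tau)$ with excess risk $O(\tau+n^{-1/3})$ (Theorem 1). The oracle inequality has leading constant one. There are no logarithms and no dependence on the smallest group weight.
- **A matching lower bound.** No estimator improves this trade-off, including its dependence on the number of groups and the Lipschitz constant (Theorem 2).
- **Optimal use of a budget.** We determine the minimax regret under an unfairness budget (Theorems 3 and 4). It has three regimes, separated by $n^{-2/3}$ and $n^{-4/9}$.
- **General smoothness.** All results extend to any dimension and Hölder exponent. Theorem 1 also holds when the smoothness is unknown (Theorem 5).

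The table compares the guarantees for a fixed model with $\mathcal R(f_0^{bb})>0$.

| Post-processor | Excess risk over $f_0^{bb}$ | Unfairness |
|---|---|---|
| [4], best $\lambda$ in (1) | $(\log n/n)^{1/6}$ | $(\log n/n)^{1/3}$ |
| Theorem 1, $\tau=0$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Theorem 1, $\tau=n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/2}$ |
| Theorem 1, constant $\tau$ | $\tau/2+O(n^{-1/3})$ | $n^{-2/3}$ |
| Corollary 1, Bayes black box | at most $0$ | $n^{-4/9}$ |

## 2 Related work

**Counterfactual fairness.** The criterion is due to Kusner et al. [7]. The closest work is [4], whose rates are the best we know of in this model. From it we take the model, the reduction to conditional demographic parity, the binned estimator, and the two-cluster hypercube that underlies our lower bounds. Ghassemi et al. [5] use optimal transport to audit and enforce conditional demographic parity.

**Demographic parity.** The barycentric formula for the optimal fair regressor is due to Chzhen et al. [2] and Le Gouic, Loubes and Rigollet [8]. Chzhen and Schreuder [3] solve the relaxed population problem by interpolating between the fair and unconstrained predictors, and we use their interpolation. Wang, Zhang and Wong [13] give plug-in rates under pairwise Wasserstein constraints. These works concern marginal parity.

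**Smoothing and Wasserstein rates.** Averaging an empirical quantile function over nearby ranks is the classical kernel quantile estimator [12]. It is also well known that gaps in the support slow convergence in $\mathcal W_2$ [1]. Our contribution is to use this smoothing to exchange risk for fairness, and to prove that the exchange is optimal.

## 3 Preliminary

**Notation.** Let $[K]=\{1,\dots,K\}$ and $a\vee b=\max(a,b)$. Norms $\|f\|_p$ of predictors are taken under the law of a test point. Norms, risk and unfairness of an estimator are computed conditionally on its sample.

### 3.1 Causal model

We work in the setting of [4]. The sensitive attribute $S\in[K]$, $K\ge2$, has known weights $w_s>0$. The latent variable $V$ is uniform on $[0,1]$ and independent of $S$. It is recovered from the features by a known map, $V=\psi(\mathbf X,S)$.

Let $\mu_{f|v,s}$ be the law of $f(\mathbf X,S)$ given $V=v,S=s$. With resampled noise, $f$ is CF exactly when $\mu_{f|v,s}$ does not depend on $s$ for almost every $v$ [4, Proposition 1]. With $f^*=\mathbb E[Y\mid\mathbf X,S]$, set
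$$
\mathcal R(f)=\|f-f^*\|_2^2,\qquad
\mathcal U(f)=\int\min_\mu\sum_{s}w_s\mathcal W_2^2(\mu_{f|v,s},\mu)\,dv .
$$

We are given a black box $f^{bb}$. Write $Z=f^{bb}(\mathbf X,S)$, and let $F_{v,s}$ and $Q_{v,s}$ be its conditional c.d.f. and quantile function.

**Property 1.** The functions $f^{bb}$ and $f^*$ take values in $[0,1]$, and every $F_{v,s}$ is continuous.

**Property 2.** For all $s$ and $z$, the map $v\mapsto F_{v,s}(z)$ is $L$-Lipschitz.

These are the assumptions of [4] after rescaling. The range $[-M,M]$ used there multiplies $\mathcal R$ and $\mathcal U$ by $4M^2$. We assume $nL^2\ge K$, which can be arranged by enlarging $L$, and put
$$
\varepsilon_n=(KL/n)^{1/3}.
$$

### 3.2 Population benchmarks

Define the rank, the oracle post-processor and the initial unfairness by
$$
T=F_{V,S}(Z),\qquad f_0^{bb}=\sum_sw_sQ_{V,s}(T),\qquad A=\mathcal U(f^{bb}).
$$
Let $\mathcal R^*(B)=\inf\{\mathcal R(f):\mathcal U(f)\le B\}$. When $f^{bb}=f^*$, one has $\mathcal R^*(B)=(\sqrt A-\sqrt B)_+^2$ and $\mathcal R(f_0^{bb})=\mathcal R^*(0)=A$ [3, 4]. Appendix A recalls the argument.

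## 4 Estimation by smoothed transport

### 4.1 Post-processing estimator

**Algorithm 1 (Smoothed post-processing).** The input is an i.i.d. sample $(V_i,S_i,Z_i)_{i\le n}$ and a width $\tau\ge0$.

1. Split $[0,1]$ into $m=\lceil L/\varepsilon_n\rceil$ equal bins.
2. Let $\widehat F_{v,s}$ be the empirical c.d.f. of the scores of group $s$ in the bin of $v$. Use the uniform c.d.f. if there are none. Let $\widehat Q_{v,s}$ be its quantile function.
3. Set $q_v=\sum_sw_s\widehat Q_{v,s}$ on $(0,1]$. Extend it to $\mathbb R$ by the constants $q_v(0+)$ and $q_v(1)$.
4. Set $q_v^\tau(u)=\tau^{-1}\int_{-\tau/2}^{\tau/2}q_v(u+h)\,dh$, with $q_v^0=q_v$.
5. At $(\mathbf x,s)$ with $v=\psi(\mathbf x,s)$, predict
$$\widehat f_\tau(\mathbf x,s)=q_v^\tau\big(\widehat F_{v,s}(f^{bb}(\mathbf x,s))\big).$$

The rule is deterministic and nondecreasing in the score for each $(v,s)$. For $\tau=0$ it is the rule of [4], without sample splitting and with a slightly different number of bins.

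### 4.2 Bounds on unfairness and risk

**Theorem 1.** *Assume Properties 1 and 2. With probability at least $1-2\exp(-n\varepsilon_n^2)$, simultaneously for all $\tau\ge0$,*
$$
\mathcal U(\widehat f_\tau)\le\min\Big\{10\,\varepsilon_n,\ \frac{50\,\varepsilon_n^2}{\tau}\Big\},
\qquad
\mathcal R(\widehat f_\tau)\le\mathcal R(f_0^{bb})+\frac\tau2+30\,\varepsilon_n .
$$

Fix $\lambda>0$ and suppose $\mathcal R(f_0^{bb})>0$. Any constant $0<\tau\le2\lambda\mathcal R(f_0^{bb})$ preserves the risk bound in (1) and improves the unfairness to $O(n^{-2/3})$.

*Sketch of proof.* Evaluating $q_V^\tau$ at the true rank gives an exactly fair predictor. A rank error of at most $\Delta$ changes this prediction by at most $2\Delta$ on average, by monotonicity. It changes it by at most $\Delta/\tau$ pointwise, by smoothing. The product of the two bounds controls $\mathcal U$. For the risk we compare with the oracle in $L^1$, which avoids the factor $1+\lambda$. The full proof is in Appendix B.1.

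### 4.3 Lower bound

Let $\mathcal P$ be the class of models satisfying Properties 1 and 2 with $w_s=1/K$ and $f^{bb}=f^*$. In all lower bounds, an estimator is any measurable rule that builds a predictor from $f^{bb}$, $\psi$ and $n$ labeled samples. Both the rule and the predictor may be randomized.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon_n\le c$ and $\varepsilon_n\le\tau\le1$. For every estimator $\widehat f$ there is a model in $\mathcal P$ under which, with probability at least $1-\exp(-n\varepsilon_n^2/96)$,*
$$
\mathcal U(\widehat f)\ge c\,\varepsilon_n^2/\tau\qquad\text{or}\qquad\mathcal R(\widehat f)\ge\mathcal R(f_0^{bb})+c\,\tau .
$$

Taking $\tau=1$ shows that unfairness $o(n^{-2/3})$ forces constant excess risk in the worst case. Taking $\tau=31\varepsilon_n/c$ and using Theorem 1 shows that the unsmoothed rule $\widehat f_0$ has worst-case unfairness of order $n^{-1/3}$. The faster rates therefore require a change of estimator.

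*Sketch of proof.* Scores lie in two separated clusters, whose masses are uncertain by about $\varepsilon_n$. A predictor with small risk places at most about $\tau$ of its mass between the clusters. The two possible output quantile functions then differ by about $\varepsilon_n$ in $L^1$ on a window of length about $\tau$. Their squared $L^2$ distance is at least of order $\varepsilon_n^2/\tau$, so they cannot both match the other groups. The full proof is in Appendices B.3 and B.4.

## 5 Relaxed CF with optimal regret

We now seek the smallest risk subject to $\mathcal U(\widehat f)\le B$. We tune both parameters of
$$
\widehat f_{t,\tau}=t f^{bb}+(1-t)\widehat f_\tau,\qquad t\in[0,1].
$$
Put $\bar\varepsilon=5\varepsilon_n$ and $\widehat A=\sum_sw_s\iint(\widehat Q_{v,s}(u)-q_v(u))^2\,du\,dv$.

**Algorithm 2 (Budgeted post-processing).** Given $B>0$, return $\widehat f^B=\widehat f_{\hat t,\hat\tau}$, where
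$$
\hat\tau=\max\Big\{\frac{2\bar\varepsilon^2}{B},\ 2\bar\varepsilon\Big(1\vee\frac{\widehat A+2\bar\varepsilon}{B}\Big)^{1/4}\Big\},\qquad
\hat t=\max\Big\{t\in[0,1]:t^2\widehat A+6t\bar\varepsilon+\frac{2\bar\varepsilon^2}{\hat\tau}\le B\Big\}.
$$
The value $t=0$ is always feasible.

**Theorem 3.** *Assume Properties 1 and 2. With probability at least $1-2\exp(-n\varepsilon_n^2)$, simultaneously for all $B>0$, we have $\mathcal U(\widehat f^B)\le B$ and*
$$
\mathcal R(\widehat f^B)-\mathcal R^*(B)\le
\min\Big\{1,\ \frac{25\,\varepsilon_n^2}{B}+85\,\varepsilon_n\Big(1\vee\frac AB\Big)^{1/4}\Big\}+4\|f^{bb}-f^*\|_1 .
$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon_n\le c$, $\varepsilon_n\le A_0\le1/100$ and $0<B\le cA_0$. For every estimator $\widehat f$ there is a model in $\mathcal P$ with $A\in[A_0/2,2A_0]$ under which, with probability at least $1-\exp(-n\varepsilon_n^2/96)$, either $\mathcal U(\widehat f)>B$ or*
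$$
\mathcal R(\widehat f)-\mathcal R^*(B)\ge c\min\Big\{1,\ \frac{\varepsilon_n^2}{B}+\varepsilon_n\Big(\frac{A_0}{B}\Big)^{1/4}\Big\}.
$$

*Sketch of proof.* Estimation error consumes about $\varepsilon_n^2/\tau$ of the budget, which forces $\tau\gtrsim\varepsilon_n^2/B$. Each unit of lost budget costs about $\sqrt{A/B}$ in risk, and smoothing costs $\tau$. Minimizing $\tau+\sqrt{A/B}\,\varepsilon_n^2/\tau$ under the constraint gives the rate. The full proofs are in Appendices B.2 and B.4.

For fixed $K$, $L$ and $A_0$, the minimax regret has three regimes.

| Budget | Minimax regret |
|---|---|
| $B\lesssim n^{-2/3}$ | constant |
| $n^{-2/3}\lesssim B\lesssim n^{-4/9}$ | $n^{-2/3}/B$ |
| $n^{-4/9}\lesssim B\le cA_0$ | $n^{-1/3}B^{-1/4}$ |

At $B\asymp(\log n/n)^{1/3}$, Corollary 1 of [4] states a regret lower bound of order $n^{-1/3}$. The exact order there is $n^{-1/4}(\log n)^{-1/12}$.

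The budget rule in Theorem 4 of [4] requires $B\gtrsim(\log n/n)^{1/3}$. For fixed $B<A$, its mixing weight tends to $B/(2A)$, whereas the optimal weight is $\sqrt{B/A}$. Its regret therefore does not vanish, even for $f^{bb}=f^*$.

The second threshold in the table is also the smallest unfairness compatible with matching the risk of the optimal fair predictor.

**Corollary 1.** *Under Properties 1 and 2, a data-driven choice of $(t,\tau)$ gives, with probability at least $1-2\exp(-n\varepsilon_n^2)$,*
$$
\mathcal R(\widehat f_{t,\tau})\le\mathcal R^*(0)+4\|f^{bb}-f^*\|_1,\qquad
\mathcal U(\widehat f_{t,\tau})\le\min\{60\,\varepsilon_n,\ 235\,\varepsilon_n^{4/3}A^{-1/3}\}.
$$
*Conversely, let $\varepsilon_n$ and $A_0$ be as in Theorem 4. For every estimator there is a model in $\mathcal P$ with $A\in[A_0/2,2A_0]$ under which, with probability at least $1-\exp(-n\varepsilon_n^2/96)$, either $\mathcal R(\widehat f)>\mathcal R^*(0)$ or $\mathcal U(\widehat f)>c'\varepsilon_n^{4/3}A_0^{-1/3}$. Here $c'>0$ is absolute.*

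The proof is in Appendix B.5. The result is consistent with Theorem 2, whose hard models have $A\le\varepsilon_n$.

## 6 Multivariate latent variables and unknown smoothness

Let $V$ now be uniform on $[0,1]^d$. Fix $\beta>0$ and put $\underline\beta=\lceil\beta\rceil-1$. In place of Property 2, assume that the derivatives of order $\underline\beta$ of $v\mapsto F_{v,s}(z)$ are $(\beta-\underline\beta)$-Hölder with constant $L$, for all $s,z$. Keep the condition $nL^2\ge K$ and redefine
$$
\varepsilon_n=L^{d/(2\beta+d)}(K/n)^{\beta/(2\beta+d)} .
$$

**Theorem 5.**

1. *With a piecewise polynomial estimator of $F_{v,s}$ and $\bar\varepsilon=C\varepsilon_n$, Theorems 1–4 and Corollary 1 hold with constants depending only on $(\beta,d)$.*
2. *Given an integer $r\ge0$ and $x>0$, there is an estimator of $F_{v,s}$ that uses neither $\beta$ nor $L$ and has the following property. Whenever $\beta\le r+1$, the bounds of Theorem 1 hold with probability at least $1-e^{-x}$, with $\varepsilon_n$ replaced by $C_{r,d}(\varepsilon_n+\sqrt{x/n})$.*

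The proof is in Appendix B.6. Part 2 uses Lepski's method [9].

## 7 Discussion

Estimating the fair oracle accurately and producing a fair predictor are different goals, and the smoothing width moves optimally between them.

The results have several limits. As in [4], the map $\psi$ is known. Certifying a budget requires known smoothness parameters. The lower bounds use equal group weights, Theorem 4 covers budgets up to a constant fraction of the initial unfairness, and the constants are not optimized. The gain concerns $\mathcal W_2$ unfairness, and we claim no analogous gain in $\mathcal W_1$ or Kolmogorov distance. We have not evaluated the method empirically.

# Appendix

## A Useful background

**Quantile geometry.** On the line, $\mathcal W_2$ is the $L^2(0,1)$ distance between quantile functions. Moreover, the $L^1$ distances between quantile functions and between c.d.f.s coincide [11, Proposition 2.17]. For laws on $[0,1]$ this gives
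$$
\int_0^1|Q-Q'|^2\le\int_0^1|Q-Q'|\le\|F-F'\|_\infty. \tag{2}
$$

Let $\|\cdot\|$ be the $L^2$ norm of functions of $(v,s,u)$ under $dv\otimes w\otimes du$. Let $\Pi G=G-\sum_sw_sG(\cdot,s,\cdot)$, which is an orthogonal projection. Write $G^f(v,s,\cdot)$ for the quantile function of $\mu_{f|v,s}$.

An average of quantile functions is a quantile function, so $\mathcal U(f)=\|\Pi G^f\|^2$. Since $(f,g)$ couples the two conditional laws, $\|G^f-G^g\|\le\|f-g\|_2$. Hence
$$
\big|\sqrt{\mathcal U(f)}-\sqrt{\mathcal U(g)}\big|\le\|f-g\|_2. \tag{3}
$$

**Ranks and the population frontier.** By Property 1, $T$ is uniform and independent of $(V,S)$, and $Z=Q_{V,S}(T)$ almost surely. Thus every bounded function of $(V,T)$ has zero unfairness, and $A=\|\Pi Q\|^2=\|Z-f_0^{bb}\|_2^2$.

Put $\mathcal D(f)=\|f-Z\|_2^2$. Then
$$
\mathcal D^*(B):=\min_{\mathcal U(f)\le B}\mathcal D(f)=(\sqrt A-\sqrt B)_+^2. \tag{4}
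$$
The lower bound is (3). If $B\ge A$, it is attained by $Z$. Otherwise it is attained by $tZ+(1-t)f_0^{bb}$ with $t=\sqrt{B/A}$, which is feasible by (3).

**Changing the target.** For $[0,1]$-valued $f,g,h$,
$$
\big|\|f-h\|_2^2-\|g-h\|_2^2\big|\le2\|f-g\|_1. \tag{5}
$$
Clipping to $[0,1]$ increases neither $\mathcal R$ nor $\mathcal U$, so the infimum defining $\mathcal R^*(B)$ may be restricted to $[0,1]$-valued predictors. Applying (5) twice, every such $f$ satisfies
$$
\mathcal R(f)-\mathcal R^*(B)\le\mathcal D(f)-\mathcal D^*(B)+4\|f^{bb}-f^*\|_1. \tag{6}
$$

**Empirical c.d.f.s.** Let $\delta$ be the sup-norm error of an empirical c.d.f. built from $N$ i.i.d. real variables. The DKW inequality [10] states that $\mathbb P(N\delta^2>y)\le2e^{-2y}$. Integrating gives
$$
\mathbb E\,e^{N\delta^2}\le3. \tag{7}
$$

## B Proof of theorems and corollaries

We use three lemmas, proved in Appendix C. Define
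$$
\Delta_{v,s}=\|\widehat F_{v,s}-F_{v,s}\|_\infty,\qquad
\mathcal E^2=\sum_sw_s\int\Delta_{v,s}^2\,dv,\qquad g_\tau=q_V^\tau(T).
$$

**Lemma 1 (Smoothing).** *For any c.d.f.s $\widehat F_{v,s}$ on $[0,1]$ and any $\tau\ge0$,*
$$
\|\widehat f_\tau-g_\tau\|_1\le2\mathcal E,\qquad
\|\widehat f_\tau-g_\tau\|_2^2\le2\min\{\mathcal E,\mathcal E^2/\tau\},\qquad
\|\widehat f_\tau-f_0^{bb}\|_1\le\tau/4+3\mathcal E.
$$
*Division by $\tau=0$ is read as $+\infty$.*

**Lemma 2 (Aggregating cells).** *Let $n$ i.i.d. points fall into $J$ cells with probabilities $p_k$ and counts $N_k$. Suppose that, given the cell labels, the variables $\delta_k\in[0,1]$ are independent and satisfy $\mathbb E e^{N_k\delta_k^2}\le3$. Then, for $x>0$, with probability at least $1-2e^{-x}$,*
$$
\sum_kp_k\delta_k^2\le4(J+x)/n .
$$

For the last lemma, let
$$
\rho_\theta=(\tfrac12-\theta)\,\mathrm{Unif}[0,\tfrac18]+(\tfrac12+\theta)\,\mathrm{Unif}[\tfrac58,\tfrac34].
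$$

**Lemma 3 (Two-point trade-off).** *Let $0<\gamma\le\tau\le2^{-9}$, and let $h$ be a possibly randomized function that is square-integrable under $\rho_0$. Let $\widetilde G_\pm$ be the quantile function of $h(Z)-\mathbb E h(Z)$ when $Z\sim\rho_{\pm\gamma}$. For $H\in L^2(0,1)$, set*
$$
\ell_\pm=\frac{\operatorname{Var}_{\rho_{\pm\gamma}}(h(Z)-Z)}{\tau}+\frac{\tau}{\gamma^2}\int_0^1(\widetilde G_\pm-H)^2 .
$$
*Then $\ell_++\ell_-\ge2^{-8}$.*

### B.1 Proof of Theorem 1

Since $L/\varepsilon_n\ge1$ and $KL/\varepsilon_n=n\varepsilon_n^2$,
$$
\varepsilon_n/2\le L/m\le\varepsilon_n,\qquad n\varepsilon_n^2\le Km\le2n\varepsilon_n^2. \tag{8}
$$
Take as cells the $Km$ pairs (bin, group). Given the cell labels, the scores in a cell are i.i.d., and their c.d.f. is the average of $F_{v,s}$ over the bin. By Property 2, this average is within $L/m$ of each $F_{v,s}$ in the bin.

Apply (7) and Lemma 2 with $x=n\varepsilon_n^2$. With the stated probability,
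$$
\mathcal E\le\varepsilon_n+\sqrt{12}\,\varepsilon_n\le\bar\varepsilon. \tag{9}
$$
As $\mathcal U(g_\tau)=0$, (3) gives $\mathcal U(\widehat f_\tau)\le\|\widehat f_\tau-g_\tau\|_2^2$. By (5), $\mathcal R(\widehat f_\tau)-\mathcal R(f_0^{bb})\le2\|\widehat f_\tau-f_0^{bb}\|_1$. Lemma 1 now gives both claims, for every $\tau$, on the event (9). ∎

### B.2 Proof of Theorem 3

Work on the event (9).

**Three estimates.** We have $\widehat A-A=\langle\widehat Q-Q,\ \Pi\widehat Q+\Pi Q\rangle$, and the second factor is bounded pointwise by $2$. By (2),
$$
|\widehat A-A|\le2\bar\varepsilon. \tag{10}
$$
The predictor $tf_0^{bb}+(1-t)g_\tau$ is a function of $(V,T)$, so it is fair. It differs from $\widehat f_{t,\tau}$ by $t(Z-f_0^{bb})+(1-t)(\widehat f_\tau-g_\tau)$. Expand the square of this difference and use $|Z-f_0^{bb}|\le1$. By (3) and Lemma 1,
$$
\mathcal U(\widehat f_{t,\tau})\le t^2A+4t\bar\varepsilon+2\bar\varepsilon^2/\tau. \tag{11}
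$$
Finally, (5) and Lemma 1 give
$$
\mathcal D(\widehat f_{t,\tau})=(1-t)^2\mathcal D(\widehat f_\tau)\le(1-t)^2(A+\tau/2+6\bar\varepsilon). \tag{12}
$$

**Feasibility.** By (10) and the definition of $\hat t$, the right side of (11) at $(\hat t,\hat\tau)$ is at most $B$. Hence $\mathcal U(\widehat f^B)\le B$, and also $\hat t^2A\le B$.

**Regret.** Put $\kappa=(1\vee A/B)^{1/4}$ and $t_*=\kappa^{-2}$. Then $\hat t\le t_*$ and $\mathcal D^*(B)=(1-t_*)^2A$. By (10) and the inequality $(\kappa^4+4y)^{1/4}\le\kappa+y$ for $y\ge0$,
$$
\bar\varepsilon\kappa\le\hat\tau/2\le\bar\varepsilon\kappa+\bar\varepsilon^2/B .
$$
If $\hat t<1$, its defining constraint is an equality, so
$$
t_*^2A\le B\le\hat t^2A+8\hat t\bar\varepsilon+2\bar\varepsilon^2/\hat\tau .
$$
Subtract $\hat t^2A$ and divide by $t_*+\hat t\ge\max(2\hat t,t_*)$. This gives
$$
(t_*-\hat t)A\le4\bar\varepsilon+2\bar\varepsilon^2\kappa^2/\hat\tau\le4\bar\varepsilon+\bar\varepsilon\kappa .
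$$
If $\hat t=1$, the same bound holds because its left side is zero. By (12),
$$
\mathcal D(\widehat f^B)-\mathcal D^*(B)\le2(t_*-\hat t)A+\hat\tau/2+6\bar\varepsilon\le\bar\varepsilon^2/B+17\bar\varepsilon\kappa .
$$
The left side is also at most $1$. Substitute $\bar\varepsilon=5\varepsilon_n$ and apply (6). ∎

### B.3 The least favorable family

**Construction.** Let $\gamma=\varepsilon_n/8\le2^{-9}$, and use the $m$ bins of Algorithm 1. Let $\mathcal S_1$ consist of $\lfloor K/2\rfloor$ groups and $\mathcal S_0$ of the others. Put $\omega=|\mathcal S_1|/K\in[1/3,1/2]$.

The function $\varphi(v)=\min\{1,4m\operatorname{dist}(v,m^{-1}\mathbb Z)\}$ vanishes at the ends of each bin and equals $1$ on its middle half. Fix a shift $b\in[0,1/4]$. For $\sigma\in\{\pm1\}^{[m]\times\mathcal S_1}$, define $\mathbb P_\sigma$ by the law of $Z$ given $S=s$ and $V=v$ in bin $j$:

- if $s\in\mathcal S_0$, then $Z\sim\rho_0$;
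- if $s\in\mathcal S_1$, then $Z-b\sim\rho_{\theta_s(v)}$, where $\theta_s(v)=\gamma\sigma_{j,s}\varphi(v)$.

Take $\mathbf X=(V,Z)$ and $Y=f^{bb}(\mathbf X,S)=Z$. The maps $f^{bb}=f^*$ and $\psi$ do not depend on $\sigma$. By (8), $\theta_s$ is Lipschitz with constant $4m\gamma\le L$. Thus $\mathbb P_\sigma\in\mathcal P$.

These laws have mutually bounded likelihood ratios. A predictor that is not square-integrable therefore has infinite risk under all of them, and satisfies the conclusions of Theorems 2 and 4 automatically. So we may assume that the estimator is square-integrable.

**Separating means from shapes.** Let $\mathsf m^f(v,s)=\mathbb E[f\mid V=v,S=s]$ and $\widetilde G^f=G^f-\mathsf m^f$. Define
$$
R_c(f)=\mathbb E\operatorname{Var}(f-Z\mid V,S),\qquad U_c(f)=\|\Pi\widetilde G^f\|^2 .
$$
By orthogonality,
$$
\mathcal R(f)=\|\mathsf m^f-\mathsf m^Z\|^2+R_c(f),\qquad
\mathcal U(f)=\|\Pi\mathsf m^f\|^2+U_c(f). \tag{13}
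$$

**Proposition 1.** *Let $c_1=2^{-16}$, $b\in[0,1/4]$ and $\gamma\le\tau\le2^{-9}$. For every estimator there is a $\sigma$ such that, with $\mathbb P_\sigma$-probability at least $1-\exp(-n\varepsilon_n^2/96)$,*
$$
R_c(\widehat f)\ge c_1\tau\qquad\text{or}\qquad U_c(\widehat f)\ge c_1\gamma^2/\tau .
$$

*Proof.* Let $H_v$ be the average of $\widetilde G^{\widehat f}(v,s,\cdot)$ over $s\in\mathcal S_0$. Given $\widehat f$, it does not depend on $\sigma$. Write the variance over groups as a sum over pairs, keep the pairs in $\mathcal S_1\times\mathcal S_0$, and apply Jensen's inequality. Since $|\mathcal S_0|\ge K/2$,
$$
U_c(\widehat f)\ge\frac1{2K}\sum_{s\in\mathcal S_1}\iint\big(\widetilde G^{\widehat f}(v,s,u)-H_v(u)\big)^2\,du\,dv. \tag{14}
$$

*Decoding.* For $s\in\mathcal S_1$, apply Lemma 3 with $h(z)=\widehat f((v,b+z),s)$ and $H=H_v$. Let $\ell_{j,s}(\pm)$ be the average of $\ell_\pm$ over $v$ in the middle half of bin $j$. Both numbers are determined by $\widehat f$. Let $\widehat\sigma_{j,s}$ be a sign with the smaller value.

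If $\widehat\sigma_{j,s}\ne\sigma_{j,s}$, then $\ell_{j,s}(\sigma_{j,s})\ge2^{-9}$. Writing $d_H$ for Hamming distance, (14) gives, under $\mathbb P_\sigma$,
$$
\frac{R_c(\widehat f)}\tau+\frac{2\tau U_c(\widehat f)}{\gamma^2}
\ge\frac1{2Km}\sum_{j,s}\ell_{j,s}(\sigma_{j,s})
\ge\frac{d_H(\widehat\sigma,\sigma)}{2^{10}Km}. \tag{15}
$$

*Testing.* There are $N=\omega Km$ signs. Let $\mathbb P_0$ be the model with $\theta_s\equiv0$, and let $\Lambda_\sigma$ be the likelihood ratio of the sample under $\mathbb P_\sigma$ with respect to $\mathbb P_0$. For one observation the ratio is $1\pm2\theta_s(v)$ on $\mathcal S_1$ and $1$ on $\mathcal S_0$. By (8),
$$
\mathbb E_0\Lambda_\sigma^2\le(1+4\omega\gamma^2)^n\le e^{N/16}.
$$
By Hoeffding's inequality [6], a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the sign vectors. Cauchy–Schwarz, applied jointly over the sample and a uniform $\sigma$, gives
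$$
2^{-N}\sum_\sigma\mathbb P_\sigma\big(d_H(\widehat\sigma,\sigma)\le N/4\big)\le\big(e^{N/16}e^{-N/8}\big)^{1/2}=e^{-N/32}\le e^{-n\varepsilon_n^2/96}.
$$
So for some $\sigma$, with the stated probability, $d_H(\widehat\sigma,\sigma)>Km/12$. The right side of (15) then exceeds $1/12288>3c_1$, which proves the claim. ∎

### B.4 Proof of Theorems 2 and 4

**Theorem 2.** Take $b=0$. Every $F_{v,s}$ is within $\gamma$ of the c.d.f. of $\rho_0$, so (2) gives $\mathcal R(f_0^{bb})=A\le\gamma$. Put $\tau'=\max\{2^{-9}\tau,\ 2\gamma/c_1\}$. If $\varepsilon_n\le2^{-23}$, then $\gamma\le\tau'\le2^{-9}$ and $\tau'\le2^{14}\tau$.

Apply Proposition 1 with $\tau'$, and use (13). Either
$$\mathcal R(\widehat f)-A\ge c_1\tau'-\gamma\ge c_1\tau'/2,$$
or $\mathcal U(\widehat f)\ge c_1\gamma^2/\tau'$. Both alternatives have the required form. ∎

**Theorem 4.** Take $b=\sqrt{A_0/(\omega(1-\omega))}$. This is at most $1/4$ because $\omega(1-\omega)\ge2/9$.

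*Initial unfairness.* Put $A_m=\|\Pi\mathsf m^Z\|^2$. Since $\mathsf m^Z=\frac38+\mathbf 1_{s\in\mathcal S_1}(b+\frac58\theta_s(v))$,
$$
|\sqrt{A_m}-\sqrt{A_0}|\le\gamma\le A_0/8\le\sqrt{A_0}/80 .
$$
Centering removes the shift $b$ and contracts $L^2$ distances. Comparison with the centered quantile function of $\rho_0$ and (2) therefore give $U_c(Z)\le\gamma$. By (13), $A_m\le A\le A_m+\gamma$, so $A\in[A_0/2,2A_0]$.

*Regret of a feasible predictor.* Suppose $\mathcal U(f)\le B\le A_0/16$. By (13), $\|\Pi\mathsf m^f\|^2\le B-U_c(f)$. Hence
$$
\|\mathsf m^f-\mathsf m^Z\|^2\ge\big(\sqrt{A_m}-\sqrt{B-U_c(f)}\big)^2
\ge(\sqrt{A_m}-\sqrt B)^2+\big(\sqrt{A_m/B}-1\big)U_c(f),
$$
where we used $\sqrt{B-y}\le\sqrt B-y/(2\sqrt B)$. By (4),
$$\mathcal R^*(B)=(\sqrt A-\sqrt B)^2\le(\sqrt{A_m}-\sqrt B)^2+\gamma.$$
Also $\sqrt{A_m/B}-1\ge\frac12\sqrt{A_0/B}$. Combining these with (13),
$$
\mathcal R(f)-\mathcal R^*(B)\ge R_c(f)+\tfrac12\sqrt{A_0/B}\;U_c(f)-\gamma. \tag{16}
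$$

*Choice of $\tau$.* Set
$$
\Psi=\max\{\gamma^2/B,\ \gamma(A_0/B)^{1/4}\},\qquad\tau=\tfrac{c_1}2\min\{1,\Psi\}\le2^{-9}.
$$
If the constant $c$ in the theorem is small enough, both $1/\gamma$ and $(A_0/B)^{1/4}$ exceed $4/c_1^2$. Then $\gamma\le c_1\tau/2$, and Proposition 1 applies. Work on its event and suppose $\mathcal U(\widehat f)\le B$.

If $R_c(\widehat f)\ge c_1\tau$, then (16) gives regret at least $c_1\tau/2$.

Otherwise $c_1\gamma^2/\tau\le U_c(\widehat f)\le B$, so $\gamma^2/B\le\tau/c_1\le\Psi/2$. This forces $\Psi=\gamma(A_0/B)^{1/4}$. Consequently
$$
\tfrac12\sqrt{A_0/B}\;U_c(\widehat f)\ge\frac{c_1\Psi^2}{2\tau}\ge\Psi\ge c_1\tau,
$$
and (16) again gives regret at least $c_1\tau/2$.

To conclude, note that $\Psi\ge\frac1{128}\big(\varepsilon_n^2/B+\varepsilon_n(A_0/B)^{1/4}\big)$. ∎

### B.5 Proof of Corollary 1

**Upper bound.** Work on the event (9) and put $\underline A=\widehat A-2\bar\varepsilon\in[A-4\bar\varepsilon,A]$. By (6) with $B=0$, the risk claim follows once $\mathcal D(\widehat f_{t,\tau})\le A$.

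If $\underline A<8\bar\varepsilon$, choose $t=1$. Then $\mathcal D=0$ and $\mathcal U=A<12\bar\varepsilon=60\varepsilon_n$. This also gives $\mathcal U\le(60\varepsilon_n)^{4/3}A^{-1/3}$, and $60^{4/3}<235$.

Otherwise choose $\tau=\bar\varepsilon^{2/3}\underline A^{1/3}\ge2\bar\varepsilon$ and $t=2\tau/\underline A\le1/2$. By (12),
$$
\mathcal D(\widehat f_{t,\tau})\le(1-t)^2(A+4\tau)\le(1-t)^2(1+2t)A\le A .
$$
Here $A\le\frac32\underline A$ and $\bar\varepsilon^2/\tau=\tau^2/\underline A$. So (11) gives
$$
\mathcal U(\widehat f_{t,\tau})\le(6+4+2)\frac{\tau^2}{\underline A}=12\,\bar\varepsilon^{4/3}\underline A^{-1/3}\le\min\{6\bar\varepsilon,\ 14\,\bar\varepsilon^{4/3}A^{-1/3}\},
$$
which implies the stated bound.

**Lower bound.** Apply Theorem 4, whose constant we may take to satisfy $c\le1$. Use $B=c'\varepsilon_n^{4/3}A_0^{-1/3}\le c'A_0$ with $c'=c^2/16$. Put $y=\varepsilon_n^{2/3}A_0^{1/3}\le1$. Then $\min\{1,\varepsilon_n^2/B\}\ge y$, and
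$$\mathcal R^*(B)\ge A-2\sqrt{2A_0B}=A-2\sqrt{2c'}\,y.$$
On the event of Theorem 4, $\mathcal U(\widehat f)\le B$ therefore implies $\mathcal R(\widehat f)\ge A+(c-2\sqrt{2c'})y>A$. ∎

### B.6 Proof of Theorem 5

Put $m_*=(L/\varepsilon_n)^{1/\beta}\ge1$. Then $Lm_*^{-\beta}=\varepsilon_n$ and $Km_*^d=n\varepsilon_n^2$.

**The estimator.** Fix $r\ge\underline\beta$ and split $[0,1]^d$ into $m^d$ equal cubes. On each cube, let $\phi_1,\dots,\phi_p$ be a basis of the polynomials of degree at most $r$, orthonormal for the uniform probability on the cube. We obtain it by rescaling one fixed basis, so $|\phi_l|\le C_0=C_0(r,d)$.

In a cell $k$ = (cube, group) with $N_k\ge1$ points, set
$$
\widetilde F_{v,s}(z)=\sum_{l\le p}\phi_l(v)\,\frac1{N_k}\sum_{i\text{ in cell }k}\phi_l(V_i)\mathbf 1\{Z_i\le z\}.
$$
Let $\widehat F_{v,s}(z)=\min\{1,\sup_{y\le z}\widetilde F_{v,s}(y)\}$ for $z<1$, and $\widehat F_{v,s}(z)=1$ for $z\ge1$. This is a c.d.f. on $[0,1]$, and its sup-norm error is at most that of $\widetilde F_{v,s}$. Use the uniform c.d.f. in empty cells.

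**Bias.** Given the cell labels, the mean of $\widetilde F_{\cdot,s}(z)$ is the polynomial projection of $F_{\cdot,s}(z)$. This projection reproduces the Taylor polynomial and has sup-norm operator norm at most $pC_0^2$. The bias is therefore at most $C_{r,d}Lm^{-\beta}$.

**Stochastic error.** For a subset $E$ of the cube, consider the variable equal to $Z$ when $V\in E$ and to $2$ otherwise. Let $\delta(E)$ be the sup-norm error of its empirical c.d.f. in cell $k$. Define
$$
\delta_k=\frac1{2pC_0}\sum_{l\le p}\int_0^{C_0}\big[\delta(\{\phi_l>y\})+\delta(\{\phi_l<-y\})\big]\,dy\in[0,1],
$$
with $\delta_k=1$ for empty cells. Since $\phi_l=\int_0^{C_0}(\mathbf 1\{\phi_l>y\}-\mathbf 1\{\phi_l<-y\})\,dy$, the stochastic error is at most $2pC_0^2\delta_k$. By Jensen's inequality and (7), $\mathbb Ee^{N_k\delta_k^2}\le3$ given the labels.

Lemma 2 gives, with probability at least $1-2e^{-x}$,
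$$
\mathcal E\le C_1\Big(Lm^{-\beta}+\sqrt{(Km^d+x)/n}\Big),\qquad C_1=C_1(r,d). \tag{17}
$$

**Part 1, upper bounds.** Take $r=\underline\beta$, $m=\lceil m_*\rceil$ and $x=n\varepsilon_n^2$. Then $\mathcal E\le C\varepsilon_n$. The upper bounds in B.1, B.2 and B.5 use the sample only through the event $\mathcal E\le\bar\varepsilon$, so they follow.

**Part 1, lower bounds.** Fix a smooth $\varphi_0$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to $1$ on a set of measure $1/2$. In B.3, use $m^d$ cubes with $m=\lceil m_*\rceil$ and $\varphi(v)=\varphi_0(mv\bmod1)$. The rescaled copies of that set replace the middle halves.

The Hölder constant of $\theta_s$ is at most $C_{\beta,d}\gamma m^\beta$. This is at most $L$ when $\gamma=c_2\varepsilon_n$ for a small $c_2(\beta,d)\le1/8$. Since $n\varepsilon_n^2\le Km^d$, the proof of Proposition 1 applies with $m^d$ in place of $m$. The deductions in B.4 and B.5 then hold with constants depending on $c_2$.

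**Part 2.** Let $\widehat F^{(j)}$ be the estimator with $m=2^j$, and let $\mathcal E_j$ be its error. Put $\xi_j=C_1\sqrt{(2K2^{jd}+x)/n}$. Apply (17) at level $j$ with $x+K2^{jd}$ in place of $x$. The failure probabilities sum to at most $e^{-x}$.

Choose $j_*$ with $m_*\le2^{j_*}<2m_*$. Outside the failure events, $\mathcal E_j\le2\xi_j$ for all $j\ge j_*$.

Measure distances between estimators in the norm defining $\mathcal E$. Let $\hat\jmath$ be the least $j\ge0$ such that $\widehat F^{(j)}$ is within $4\xi_{j'}$ of $\widehat F^{(j')}$ for every $j'\ge j$. Only finitely many comparisons are needed, since all distances are at most $1$.

The level $j_*$ passes this test, so $\hat\jmath\le j_*$. Hence
$$\mathcal E_{\hat\jmath}\le4\xi_{j_*}+\mathcal E_{j_*}\le6\xi_{j_*}\le C_{r,d}\big(\varepsilon_n+\sqrt{x/n}\big).$$
Conclude with Lemma 1 as in B.1. ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

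For a nondecreasing $q:\mathbb R\to[0,1]$, Fubini's theorem gives
$$
\int_{\mathbb R}|q(u+h)-q(u)|\,du\le|h|. \tag{18}
$$
The function $q_v^\tau$ is nondecreasing with values in $[0,1]$. For $\tau>0$ it is $\tau^{-1}$-Lipschitz.

Condition on $(V,S)=(v,s)$ and write $\Delta=\Delta_{v,s}$. Since $|\widehat F_{v,s}(Z)-T|\le\Delta$,
$$
|\widehat f_\tau-g_\tau|\le q_v^\tau(T+\Delta)-q_v^\tau(T-\Delta),\qquad
|\widehat f_\tau-g_\tau|\le\min\{1,\Delta/\tau\}.
$$
By (18) and the uniformity of $T$, the first bound has conditional mean at most $2\Delta$. Multiplying the two bounds shows that the conditional second moment is at most $2\Delta\min\{1,\Delta/\tau\}$. Averaging over $(V,S)$ and using $\mathbb E\Delta_{V,S}\le\mathcal E$ proves the first two claims.

For the third, (18) gives $\|g_\tau-g_0\|_1\le\tau^{-1}\int_{-\tau/2}^{\tau/2}|h|\,dh=\tau/4$. By (2),
$$
\|g_0-f_0^{bb}\|_1\le\sum_sw_s\iint|\widehat Q_{v,s}-Q_{v,s}|\,du\,dv\le\mathcal E .
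$$
The triangle inequality completes the proof. ∎

### C.2 Proof of Lemma 2

We have $\mathbb E\exp(\sum_kN_k\delta_k^2)\le3^J$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_kN_k\delta_k^2\le J\log3+x.$$

A set of cells with total probability $p$ and total count $N$ satisfies $\mathbb Ee^{-N}=(1-(1-e^{-1})p)^n\le e^{-np/2}$. Apply Markov's inequality and a union bound over the $2^J$ sets. With probability at least $1-e^{-x}$,
$$\sum_k(np_k/2-N_k)_+\le J\log2+x.$$

Since $\delta_k\le1$, adding the two bounds gives $\frac n2\sum_kp_k\delta_k^2\le J\log6+2x\le2(J+x)$. ∎

### C.3 Proof of Lemma 3

We may assume $\operatorname{Var}_{\rho_\gamma}(h(Z)-Z)\le\tau/256$, since otherwise $\ell_+\ge2^{-8}$. Adding a constant to $h$ does not change $\ell_\pm$, so assume also $\mathbb E_{\rho_\gamma}(h(Z)-Z)=0$.

Let "lo" and "hi" refer to the uniform laws on the two clusters. Each cluster has mass at least $1/4$, so
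$$
\mathbb E_{\rm lo}(h(Z)-Z)^2+\mathbb E_{\rm hi}(h(Z)-Z)^2\le\tau/64. \tag{19}
$$

**Little mass crosses the gap.** Fix $y\in[1/4,1/2]$. Put $\alpha=\mathbb P_{\rm lo}(h(Z)>y)$ and $\alpha'=\mathbb P_{\rm hi}(h(Z)\le y)$. Both events require $|h(Z)-Z|\ge1/8$, so (19) gives $\alpha+\alpha'\le\tau$.

The c.d.f.s of $h(Z)$ under $\rho_{\pm\gamma}$ are $C_\pm(y)=(\frac12\mp\gamma)(1-\alpha)+(\frac12\pm\gamma)\alpha'$. Therefore
$$
C_-(y)-C_+(y)=2\gamma(1-\alpha-\alpha')\ge\gamma,\qquad|C_\pm(y)-\tfrac12|\le\gamma+\tau\le2\tau .
$$

**The quantile functions separate.** Let $G_\pm$ be the corresponding quantile functions. If $C_+(y)<u\le C_-(y)$, then $G_-(u)\le y<G_+(u)$ and $|u-\frac12|\le2\tau$. Integrating over $y\in[1/4,1/2]$ and using Fubini's theorem,
$$
\int_{|u-1/2|\le2\tau}(G_+(u)-G_-(u))_+\,du\ge\gamma/4 .
$$
By Cauchy–Schwarz, $\int_0^1(G_+-G_-)^2\ge\gamma^2/(64\tau)$.

**Centering costs little.** By (19), the means of $G_+$ and $G_-$ differ by
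$$2\gamma\,|\mathbb E_{\rm hi}h-\mathbb E_{\rm lo}h|\le2\gamma\,(5/8+\sqrt\tau/4)\le2\gamma.$$
Since $\tau\le2^{-9}$,
$$
\int_0^1(\widetilde G_+-\widetilde G_-)^2\ge\frac{\gamma^2}{64\tau}-4\gamma^2\ge\frac{\gamma^2}{128\tau}.
$$
Hence, for every $H$,
$$\int_0^1(\widetilde G_+-H)^2+\int_0^1(\widetilde G_--H)^2\ge\frac{\gamma^2}{256\tau},$$
which gives $\ell_++\ell_-\ge2^{-8}$. ∎
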